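# Combinatorial Semi-bandits with Graph Feedback When the Learner Controls Only the Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial semi-bandits with a feedback graph $G$, the optimal regret for selecting $S$ out of $K$ arms is $\widetilde\Theta(\sqrt{(S+\alpha)ST})$, where $\alpha$ is the independence number. Wen (2025) attains this rate by drawing the arms with negative correlations. We ask what is achievable when the learner only announces the marginal probabilities of the arms, and the environment chooses their joint distribution. For every graph and every horizon above a fixed polynomial in $K$, we determine the minimax regret up to logarithmic factors. If the joint distribution is disclosed after each round, it is $\widetilde\Theta(\sqrt{\alpha_S ST})$, where $\alpha_S$ is the largest number of arms that induce components of size at most $S$. If the joint distribution is hidden, it is $\widetilde\Theta(\sqrt{\beta_S ST})$, where $\beta_S$ measures how well averaging over neighbors can disperse sets of $S$ arms. The three rates agree on random graphs, while on the $S\times S$ rook's graph they are $S\sqrt T$, $S^{5/4}\sqrt T$ and $S^{3/2}\sqrt T$. We also show that, in the original model, $\sqrt{\alpha_S ST}$ is the regret of the hardest decision set for a given graph.

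## 1 Introduction

In a combinatorial semi-bandit, a decision $v^t$ from
$$\mathcal A=\{v\in\{0,1\}^K:\|v\|_1=S\}$$
is played at each time $t\in[T]$. It earns $\langle v^t,r^t\rangle$, where $r^t\in[0,1]^K$ is chosen by an adaptive adversary. Under graph feedback, a known directed graph $G=([K],E)$ determines the observations: the learner sees $r^t_a$ whenever $(i,a)\in E$ for some selected arm $i$.

Mirror descent treats this problem in two steps. It computes marginals $x^t\in\mathrm{Conv}(\mathcal A)$, and then a *sampler* draws a decision with mean $x^t$. Under semi-bandit feedback or full information, any sampler will do. Wen (2025) found that this is false for general graphs. His algorithm OSMD-G is near-optimal with a negatively correlated sampler, but on a certain graph another sampler drives its regret up to $\Omega(S\sqrt{\alpha T})$.

That example involves one algorithm and one family of graphs. A different learner might defend itself by shaping its marginals or changing its estimators, and many graphs might admit no harmful sampler. This matters whenever the two steps belong to different parties. An advertiser may set delivery probabilities while a platform assembles the slates, or an agency may publish the odds of a lottery that someone else runs. We therefore ask:

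> *How much is a given feedback graph worth to a learner who controls only the marginals?*

Formally, round $t$ proceeds as follows.

1. The learner announces $x^t\in\mathrm{Conv}(\mathcal A)$.
2. Knowing $x^t$ and the past, the environment picks $r^t\in[0,1]^K$ and a distribution $p^t$ on $\mathcal A$ with mean exactly $x^t$.
3. A decision $v^t\sim p^t$ is drawn. The learner sees $v^t$ and the rewards of its out-neighbors.

The sampler is **disclosed** if the learner is also shown $p^t$ at the end of the round, and **hidden** otherwise. The regret is
$$\mathbb E\Big[\max_{v\in\mathcal A}\sum_{t=1}^T\langle v-v^t,r^t\rangle\Big]=\mathbb E\Big[\max_{v\in\mathcal A}\sum_{t=1}^T\langle v-x^t,r^t\rangle\Big].$$
Its minimax values in the two models are denoted by $\mathsf R^*_{\rm dis}$ and $\mathsf R^*_{\rm hid}$.

The learner may randomize, but its announcement is public, so it cannot simply do the rounding itself. For mirror descent, publicity gives the adversary nothing new, because $x^t$ is a function of the past.

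We assume that $K\ge2$ and that every arm has a self-loop. For $S\ge2$ this covers all strongly observable graphs, since in such a graph every decision observes every loopless arm. For $S=1$ the marginals determine the sampler.

### 1.1 Related work

Feedback graphs originate with Mannor and Shamir (2011), and Alon et al. (2015) classified their rates for $S=1$. Audibert et al. (2014) analyzed mirror descent for semi-bandits with an arbitrary sampler. Kocák et al. (2014) combined the two settings, and Wen et al. (2025) studied stochastic rewards.

The closest work is Wen (2025). In addition to the results above, it proves the bound $\widetilde O(\min\{S\sqrt{\alpha T},\sqrt{KST}\})$ for arbitrary samplers and decision sets. It shows that this bound is attained by a particular graph and decision set. Our bounds recover it up to logarithmic and lower-order terms, and they are tight for each individual graph.

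Cohen et al. (2016) showed that side observations can be useless when time-varying graphs are hidden. We borrow their idea of correlating a reward with the event that it is observed. Here, however, the graph is fixed and known, and the correlation must leave all $K$ marginals unchanged.

The parameter $\alpha_S$ is known in graph theory as the component stability number or clustered independence number (Broutin and Kang, 2018; Knauer and Ueckerdt, 2023). Our estimator for hidden samplers belongs to the family of weight share estimators from survey sampling (Deville and Lavallée, 2006), as does that of OSMD-G. What is new is the choice of weights and the proof that no learner does substantially better.

### 1.2 Our results

Call $J\subseteq[K]$ *clustered* if, ignoring directions, every component of the induced subgraph $G[J]$ has at most $S$ arms. Let $\alpha_S$ be the largest size of a clustered set.

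**Theorem 1.1 (Disclosed sampler).** *For every graph $G$,*
$$\mathsf R^*_{\rm dis}=O\big(\sqrt{\alpha_SST}\,\log(KT)+K\log^2(KT)\big).$$
*If $S\le K/2$ and $T\ge\alpha_S^3/S$, then $\mathsf R^*_{\rm dis}\ge\sqrt{\alpha_SST}/432$.*

The second parameter needs two definitions. Fix a nonempty $U\subseteq[K]$.

- An *averaging matrix* on $U$ is a matrix $C\in\mathbb R^{U\times U}$ whose rows sum to one and which has $C_{ai}=0$ unless $(i,a)\in E$. Negative entries are allowed.
- A *fractional partition* of $U$ gives weights $\mu(V)\ge0$ to the nonempty sets $V\subseteq U$ with $|V|\le S$, so that $\sum_{V\ni i}\mu(V)=1$ for each $i\in U$.

Define
$$\beta_S=\max_{U}\ \min_{C}\ \max_{\mu}\ \sum_V\mu(V)\,\|C\mathbf 1_V\|_2^2. \tag{1}$$
The minimum is attained, because the partition into singletons gives the value $\|C\|_F^2$. When $S=1$, the value for a fixed $U$ is the Caro–Wei sum $\sum_{a\in U}1/d_a$, where $d_a$ is the in-degree of $a$ in $G[U]$, counting the loop.

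**Theorem 1.2 (Hidden sampler).** *For every graph $G$,*
$$\mathsf R^*_{\rm hid}=O\big(\sqrt{\beta_SST}\,\log(KT)+K^{3/2}\log^2(KT)\big).$$
*If $S\le K/2$ and $T\ge K^7$, then $\mathsf R^*_{\rm hid}=\Omega\big(\sqrt{\beta_SST}/\log^{3/2}K\big)$.*

For long horizons, control over the correlations is thus dispensable exactly when $\alpha_S$ (disclosed) or $\beta_S$ (hidden) is $\widetilde O(S+\alpha)$. Table 1 lists examples, which are verified in Section 4.

**Table 1.** Minimax regret up to logarithmic factors, for $S\le K/2$ and $T\ge K^7$. The first column of rates is due to Wen (2025).

| Graph | Learner's own sampler | Disclosed sampler | Hidden sampler |
|---|---|---|---|
| Arbitrary | $\sqrt{(S+\alpha)ST}$ | $\sqrt{\alpha_SST}$ | $\sqrt{\beta_SST}$ |
| Erdős–Rényi | $\sqrt{(S+\alpha)ST}$ | $\sqrt{(S+\alpha)ST}$ | $\sqrt{(S+\alpha)ST}$ |
| Disjoint $S$-cliques | $\sqrt{(S+\alpha)ST}$ | $S\sqrt{\alpha T}$ | $S\sqrt{\alpha T}$ |
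| Line graph of a high-girth $S$-regular graph | $\sqrt{\alpha ST}$ | $\sqrt{\alpha ST}$ | $S\sqrt{\alpha T}$ |
| $S\times S$ rook's graph | $S\sqrt T$ | $S^{5/4}\sqrt T$ | $S^{3/2}\sqrt T$ |

In the fourth row, being told the joint distribution afterwards is as good as choosing it. Without that information the graph is worthless, although the learner knows the graph and sees every realized decision.

The same tools apply to the original model. There the learner draws its own decisions from a subset $\mathcal A_0\subseteq\mathcal A$ and competes with the best element of $\mathcal A_0$. Write $\mathsf R^*(\mathcal A_0)$ for that minimax regret.

**Theorem 1.3 (Hardest decision set).** *For every graph $G$, if $S\le K/2$ and $T\ge K^2$, then*
$$\max_{\mathcal A_0\subseteq\mathcal A}\mathsf R^*(\mathcal A_0)=\widetilde\Theta\big(\sqrt{\alpha_SST}\big).$$

### 1.3 Notations

We identify a decision with its set of arms and write $x(V)=\sum_{i\in V}x_i$. The in-neighbors of an arm $a$ form the set $N_{\rm in}(a)$, and the arms observed by a decision $v$ form the set $N_{\rm out}(v)$. The $a$-th unit vector is $e_a$, and $H_n=\sum_{k\le n}1/k$. A tilde hides polylogarithmic factors in $K$ and $T$.

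Recall that $\mathrm{Conv}(\mathcal A)=\{z\in[0,1]^K:\|z\|_1=S\}$. To *round* such a vector $z$ is to draw a decision with mean $z$ by some fixed rule. The result always lies in the support of $z$.

## 2 Regret lower bounds

A harmful sampler needs suitable marginals to work with. For example, a learner who gives probability one to a single arm of a clique observes that clique under every sampler. The environment must therefore make uneven announcements expensive, and then withhold information when the announcement is even.

Let $J\subseteq[K]$ have size $n\ge2S$, and put $\tau=S/n$. Call $x\in\mathrm{Conv}(\mathcal A)$ *flat* if it is supported on $J$ and $\tau/4\le x_a\le2\tau$ for all $a\in J$.

**Definition 2.1.** Let $\kappa\ge\tau$ and $B\ge1$. The set $J$ is *$(\kappa,B)$-concealing* if for every flat $x$ there are a distribution $p$ on $\mathcal A$ with mean $x$ and signed measures $(\nu_a)_{a\in J}$ on $\mathcal A$ such that
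$$\sum_v\nu_a(v)\,v=x,\qquad |\nu_a|\le Bp,\qquad \sum_{v:\,a\in N_{\rm out}(v)}\frac{\nu_a(v)^2}{p(v)}\le\kappa. \tag{2}$$
Here $0/0=0$.

The measure $\nu_a$ specifies on which decisions the environment places a bias in the reward of $a$. The first condition keeps the marginals exact. The last one says that little of the bias is placed where the learner can see it.

**Lemma 2.2.** *If $J$ is $(\kappa,B)$-concealing and $81\kappa T\ge n^2B^2$, then*
$$\mathsf R^*_{\rm hid}\ge\frac{S}{216}\sqrt{T/\kappa}.$$
*If (2) always holds with $\nu_a=p$, the same bound holds for $\mathsf R^*_{\rm dis}$.*

The proof is in Appendix A. Any set of $2S$ arms is $(1,1)$-concealing with $\nu_a=p$. Consequently,
$$\mathsf R^*_{\rm hid}\ge\mathsf R^*_{\rm dis}\ge S\sqrt T/216\qquad\text{if } S\le K/2\text{ and }T\ge S^2. \tag{3}$$

### 2.1 Disclosed samplers

*Proof of the lower bound in Theorem 1.1.* Any $S$ arms form a clustered set, so $\alpha_S\ge S$ and $T\ge S^2$. If $\alpha_S<2S$, then (3) suffices.

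Otherwise, let $J$ be a clustered set of size $n=\alpha_S$, and let $x$ be flat. Cut a circle of circumference $S$ into arcs $I_a$ of length $x_a$, one for each $a\in J$. Keep the arms of each component of $G[J]$ consecutive. Choose a uniformly random arc $W$ of length $2\tau S\le S$, and set
$$z_a=\frac{|I_a\cap W|}{2\tau}\quad(a\in J),\qquad z_a=0\quad(a\notin J).$$
Then $z\in\mathrm{Conv}(\mathcal A)$ and $\mathbb Ez=x$. Let $p$ be the law of a rounding of $z$.

An arm $a\in J$ is observed only if $W$ meets the arc of its component. That arc has length at most $2\tau S$, so this event has probability at most $4\tau$. Hence $J$ is $(4\tau,1)$-concealing with $\nu_a=p$. Lemma 2.2 applies because $T\ge n^3/S$, and it gives $\sqrt{nST}/432$. ∎

### 2.2 Hidden samplers

A hidden sampler can do harm even when every arm is observed often. It is enough that all linear estimators have large variance. The next lemma, proved in Appendix B, converts such a variance bound into the signed measures of (2).

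**Lemma 2.3.** *Let $|J|=n$, $\tau=S/n$ and $\rho\in(0,1]$. Let $\mu$ be a fractional partition of $J$ such that*
$$\sum_V\mu(V)\,c(V)^2\ge\rho\,c(J)^2 \tag{4}$$
*for every $a\in J$ and every real vector $c$ supported on $N_{\rm in}(a)\cap J$. Put $w=4\lceil\log_2(4K)\rceil$ and $\kappa=128w^2\tau/\rho$. If $\kappa\le1$, then $J$ is $(\kappa,32n^2)$-concealing.*

*Proof of the lower bound in Theorem 1.2.* Let $U$ attain the maximum in (1). The objective is convex in $C$ and linear in $\mu$, and $\mu$ ranges over a compact polytope. We may therefore exchange $\min_C$ and $\max_\mu$. The rows of $C$ then decouple, so some fractional partition $\mu$ of $U$ satisfies $\beta_S=\sum_{a\in U}\rho_a$, where
$$\rho_a=\inf\Big\{\sum_V\mu(V)c(V)^2:\ \operatorname{supp}c\subseteq N_{\rm in}(a)\cap U,\ c(U)=1\Big\}.$$
Taking $c=e_a$ shows that $\rho_a\le1$.

Sort the values $\rho_a$ in decreasing order. For some $n$, the $n$-th value $\rho$ satisfies $n\rho\ge\beta_S/H_K$, since otherwise the values would sum to less than $\beta_S$. Let $J$ consist of the first $n$ arms. Replacing each $V$ by $V\cap J$ and dropping empty sets gives a fractional partition of $J$ that satisfies (4).

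Define $\kappa$ as in Lemma 2.3. If $\kappa\le1$, then Lemma 2.2 applies with $B=32n^2$, because $\kappa\ge128/n$ and $T\ge n^7$. If $\kappa>1$, we use (3). In both cases,
$$\mathsf R^*_{\rm hid}\ge\frac S{216}\sqrt{\frac T\kappa}=\frac1{216}\sqrt{\frac{n\rho ST}{128w^2}}=\Omega\Big(\frac{\sqrt{\beta_SST}}{\log^{3/2}K}\Big).\qquad∎$$

## 3 A near-optimal algorithm

Both upper bounds use the same mirror descent scheme, with different reward estimators. We present it for any $\mathcal A_0\subseteq\mathcal A$ in which each arm belongs to some decision.

### 3.1 Mirror descent with signed estimators

Let $\mathbb E_t$ denote expectation conditional on everything before the draw of $v^t$. Suppose that the learner can compute estimates $\hat r^t$ satisfying, for known $M\ge1$ and $Q>0$,
$$\mathbb E_t\hat r^t=r^t,\qquad x^t_a|\hat r^t_a|\le M\ \text{ for all }a,\qquad \mathbb E_t\sum_ax^t_a(\hat r^t_a)^2\le Q. \tag{5}$$

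The estimates can be large and of either sign, so we add a log-barrier to the entropy, following Bubeck et al. (2018). The variances of individual arms may also be unknown. To compete with the best decision in hindsight, we add a bonus whenever $1/x_a^t$ reaches a new maximum, in the spirit of Lee et al. (2020) and Foster et al. (2020).

**Algorithm 1.** Set $\ell=\log(4MK^2T^2)$, $\eta=\min\{1,\sqrt{S\ell/(QT)}\}$ and $\Gamma=12M\ell$. Define
$$\phi(z)=\frac{z\log z}{\eta}-\Gamma\log z,\qquad F(x)=\sum_a\phi(x_a),\qquad P=\Big\{x\in\mathrm{Conv}(\mathcal A_0):\min_ax_a\ge\frac1{KT}\Big\}.$$
Let $D_F$ be the Bregman divergence of $F$. Start from $x^1=\arg\min_PF$ and $m^0=0$. In round $t$:

1. Announce $x^t$ and compute $\hat r^t$.
2. For each arm $a$, set $m^t_a=\max\{m_a^{t-1},1/x^t_a\}$, $\ b^t_a=4M\ell(m^t_a-m^{t-1}_a)$, and
$$g^t_a=\hat r^t_a+\min\{\eta(\hat r^t_a)^2,|\hat r^t_a|\}+b^t_a.$$
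3. Set $x^{t+1}=\arg\max_{x\in P}\{\langle x,g^t\rangle-D_F(x,x^t)\}$.

**Lemma 3.1.** *Under (5), the regret of Algorithm 1 is at most $13\sqrt{SQT\ell}+29KM\ell^2$.*

The proof is in Appendix C. It remains to construct estimators with small $Q$.

### 3.2 Regret upper bound for disclosed samplers

The following inequality extends the graph lemma of Alon et al. (2015, Lemma 5) to random sets with arbitrary correlations.

**Lemma 3.2.** *Let $p$ be any distribution on $\mathcal A$ with mean $x$, and put $q_a=\mathbb P_{v\sim p}(a\in N_{\rm out}(v))$. If $N$ is a positive integer with $q_a\ge1/N$ for all $a$, then*
$$\sum_a\frac{x_a}{q_a}\le2\alpha_SH_N.$$

*Proof.* Draw $v_1,\dots,v_k$ independently from $p$. Let $U_j$ consist of the arms of $v_j$ that no other draw observes. These sets are disjoint because of the self-loops, and each has at most $S$ arms. No edge joins two of them, in either direction. Their union is therefore clustered, and taking the expectation of its size gives
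$$k\sum_ax_a(1-q_a)^{k-1}\le\alpha_S.$$
Divide by $k$ and sum over $k\le N$ to obtain
$$\sum_ax_a\frac{1-(1-q_a)^N}{q_a}\le\alpha_SH_N.$$
The claim follows from $(1-q_a)^N\le1/e$. ∎

*Proof of the upper bound in Theorem 1.1.* From $p^t$ the learner computes $q^t_a\ge x^t_a\ge1/(KT)$. It then sets
$$\hat r^t_a=r^t_a\,\mathbb 1[a\in N_{\rm out}(v^t)]/q^t_a.$$
By Lemma 3.2, (5) holds with $M=1$ and $Q=2\alpha_SH_{KT}$. Apply Lemma 3.1. ∎

The learner thus needs only the observation probabilities of the arms it actually saw.

### 3.3 Regret upper bound for hidden samplers

*Proof of the upper bound in Theorem 1.2.* Fix a round and drop the index $t$. Group the arms into the classes $U=\{a:s\le x_a<2s\}$, where $s=2^{-j}$ and $0\le j\le\lceil\log_2(KT)\rceil$. For a nonempty class $U$, let $C$ attain the minimum in (1). For $i,a\in U$, set
$$z_i=\frac{s\,v_i}{x_i},\qquad \hat r_a=\frac{(Cz)_a}{s}\,r_a.$$
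The learner can compute $\hat r_a$, since $(Cz)_a=0$ unless an in-neighbor of $a$ was selected. Every sampler satisfies $\mathbb E_tz=s\mathbf 1_U$, so $\hat r_a$ is unbiased.

To bound the second moment, draw $\xi$ uniformly from $(0,1)$ and let $V=\{i\in U:z_i>\xi\}$. Since $z\in[0,1]^U$, we have $z=\mathbb E_\xi\mathbf 1_V$. Also $|V|\le S$, and $\mathbb P(i\in V)=s$ over the joint draw of $v$ and $\xi$. The weights $\mu(V')=\mathbb P(V=V')/s$ on nonempty sets $V'$ therefore form a fractional partition of $U$. By Jensen's inequality,
$$\mathbb E_t\sum_{a\in U}x_a\hat r_a^2\le\frac2s\,\mathbb E_t\|Cz\|_2^2\le2\sum_{V'}\mu(V')\|C\mathbf 1_{V'}\|_2^2\le2\beta_S.$$

Any subset $V'$ of $U$ with at most $S$ arms can be completed by singletons to a partition of $U$. Hence $\|C\mathbf 1_{V'}\|_2^2\le\beta_S$, and so $x_a|\hat r_a|\le2\|Cz\|_2\le2\sqrt{\beta_S}$.

Thus (5) holds with $M=2\sqrt{\beta_S}$ and $Q=2\beta_S(1+\lceil\log_2(KT)\rceil)$. The choice $C=I$ in (1) shows that $\beta_S\le K$. Lemma 3.1 completes the proof. ∎

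## 4 Which graphs need negative correlations

We first compare the parameters.

**Proposition 4.1.** *For every graph, $\max\{S,\alpha\}\le\alpha_S\le\beta_S\le\min\{K,2S\alpha H_K\}$. Moreover, $\alpha_S\le S\alpha$.*

*Proof.* Independent sets and sets of size $S$ are clustered. Choosing one arm from each component of a clustered set gives an independent set, so $\alpha_S\le S\alpha$.

Let $U$ be clustered and let $V$ be a component of $G[U]$. Every averaging matrix on $U$ satisfies $C\mathbf 1_V=\mathbf 1_V$. The partition of $U$ into components therefore gives $\beta_S\ge|U|$.

We have already seen that $\beta_S\le K$. For the remaining bound, take any $U$ and let row $a$ of $C$ be uniform on the $d_a$ in-neighbors of $a$ in $U$. This row contributes
$$d_a^{-2}\sum_V\mu(V)|V\cap N_{\rm in}(a)|^2\le S/d_a.$$
Lemma 3.2, applied to $G[U]$ and a single uniformly random arm, gives $\sum_{a\in U}1/d_a\le2\alpha H_K$. ∎

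### 4.1 When control over the sampler matters

**Cliques.** Suppose that $G$ contains $\alpha$ disjoint $S$-cliques with no edges between them, as in Theorem 3.4 of Wen (2025). Then $\alpha_S=S\alpha$. For $S\le K/2$ and $T\ge S^2\alpha^3$, the regret $\Omega(S\sqrt{\alpha T})$ proved there for OSMD-G is therefore unavoidable for *every* learner that controls only the marginals, even when the sampler is disclosed.

**Line graphs.** Let the arms be the edges of a simple graph $H$, and let each edge reveal the edges that share an endpoint with it.

**Proposition 4.2.** *If $H$ has maximum degree at most $S$, then $\beta_S\ge K/9$.*

*Proof.* Take $U=[K]$. Give weight $1/3$ to each singleton and weight $1/3$ to the star of edges at each non-isolated vertex, adding the weights of sets that coincide. This is a fractional partition.

Let $V$ and $V'$ be the two stars containing an arm $a$, and let $c$ be row $a$ of an averaging matrix. Since $V\cup V'=N_{\rm in}(a)$ and $V\cap V'=\{a\}$, we have $c(V)+c(V')-c_a=1$. By Cauchy–Schwarz, the row contributes at least $\frac13\big(c(V)^2+c(V')^2+c_a^2\big)\ge\frac19$. ∎

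On all these graphs, a hidden sampler forces the semi-bandit rate $\sqrt{KST}$ up to logarithmic factors. A disclosed sampler can be much less harmful, as two choices of $H$ show.

*The rook's graph.* Let $H$ be complete bipartite with $S$ vertices on each side. The arms form an $S\times S$ grid in which each cell reveals its row and column, and $\alpha=S$. Distinct components of a clustered set occupy disjoint rows and columns. A component with $i$ rows and $j$ columns has at most $\min\{S,ij\}\le\sqrt S(i+j)/2$ cells. Summing over components gives $\alpha_S\le S^{3/2}$. Diagonal blocks of side $\lfloor\sqrt S\rfloor$ attain this up to a constant. Hence
$$\alpha=S,\qquad\alpha_S=\Theta(S^{3/2}),\qquad\beta_S=\Theta(S^2).$$

*High girth.* For $S\ge3$, there is an $S$-regular graph $H$ of girth at least $2\log_2S+3$ on $N=S^{O(\log S)}$ vertices (Erdős and Sachs, 1963). In a subgraph of minimum degree at least three, a breadth-first search to depth $\lfloor\log_2S\rfloor+1$ finds more than $S$ edges. Every subgraph with at most $S$ edges is therefore 2-degenerate, and has at most twice as many edges as vertices. The components of a clustered set are vertex-disjoint in $H$, so $\alpha_S\le2N$. A maximal matching has at least $K/(2S)=N/4$ edges, so $N/4\le\alpha\le N/2$. Hence
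$$\alpha_S\le8\alpha,\qquad\beta_S\ge K/9\ge S\alpha/9.$$
By Proposition 4.1, this separation is the largest possible up to a logarithmic factor.

### 4.2 When marginals suffice

**Proposition 4.3.** *Let $G$ be an undirected Erdős–Rényi graph with any edge probability $\gamma\in(0,1]$, with self-loops added. With probability at least $1-1/K$, we have $\beta_S=O(S+\alpha\log K)$ for all $S$ simultaneously.*

The proof is in Appendix D. On these graphs, Algorithm 1 attains the rate of negatively correlated sampling for long horizons, even against a hidden adversarial sampler.

## 5 Extension to general decision subsets

### 5.1 The hardest decision set for a given graph

*Proof of Theorem 1.3.* For the upper bound, discard the arms that belong to no decision, which cannot increase $\alpha_S$. Run the algorithm of Section 3.2 on $\mathcal A_0$, using any distribution $p^t$ on $\mathcal A_0$ with mean $x^t$. The learner knows $p^t$ because it chose it.

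For the lower bound we use two standard facts. An $m$-armed bandit with $2\le m\le T$ has minimax regret $\Omega(\sqrt{mT})$ (Auer et al., 2002). Prediction with two experts has minimax regret $\Omega(\sqrt T)$ (Cesa-Bianchi and Lugosi, 2006).

If $\alpha_S<5S$, let $\mathcal A_0$ consist of two disjoint decisions, with equal rewards inside each. The second fact gives regret $\Omega(S\sqrt T)$, which suffices.

Otherwise, take a largest clustered set and reserve a union $R$ of its components with $S\le|R|<2S$. Treat each remaining component as a group, and merge two groups of size at most $S/2$ as long as this is possible. At most one such group survives. There are then $m\ge\alpha_S/S-5/2\ge\alpha_S/(2S)$ groups with size in $(S/2,S]$.

Pad each of these groups to size $S$ with arms of $R$, and let $\mathcal A_0$ consist of the resulting $m$ decisions. In each group, give a common reward to $\lceil S/2\rceil$ fixed arms. All other arms get reward zero. No decision observes an arm of another group, so this is an $m$-armed bandit with rewards scaled by $\lceil S/2\rceil$. Its regret is $\Omega(S\sqrt{mT})=\Omega(\sqrt{\alpha_SST})$. ∎

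### 5.2 Open problems

**Short horizons.** We have not optimized the logarithmic factors or the threshold $K^7$. The rates below our thresholds are not determined here.

**Computation.** The matrices in Section 3.3 solve convex programs that involve all sets of at most $S$ arms. We do not know whether comparably good matrices can be found in polynomial time.

**Reward-independent samplers.** The lower bound of Theorem 1.2 lets $p^t$ depend on $r^t$. A sampler that follows an unknown but fixed rule $x\mapsto p$ may be easier to handle.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.
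- N. Broutin and R. Kang. Bounded monochromatic components for random graphs. *Journal of Combinatorics* 9, 2018.
- S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Cohen, T. Hazan and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- J.-C. Deville and P. Lavallée. Indirect sampling: The foundations of the generalized weight share method. *Survey Methodology* 32, 2006.
- P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12, 1963.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- K. Knauer and T. Ueckerdt. Clustered independence and bounded treewidth. arXiv:2303.13655, 2023.
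- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- Y. Wen. Adversarial combinatorial semi-bandits with graph feedback. *ICML*, 2025. arXiv:2502.18826.
- Y. Wen, Y. Han and Z. Zhou. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992, 2025.

## Appendix A. Proof of Lemma 2.2

**Nearly flat announcements.** Call $x\in\mathrm{Conv}(\mathcal A)$ *compliant* if $|x_a-\tau|\le3\tau/4$ for all $a\in J$, and $\epsilon:=x([K]\setminus J)\le\tau/4$. We claim that Definition 2.1 extends to compliant $x$, with $2\kappa$ in place of $\kappa$.

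If $\epsilon=0$, then $x$ is flat. Otherwise write $x=(1-\epsilon)x'+\epsilon x''$, where $x'$ is the restriction of $x$ to $J$ multiplied by $S/(S-\epsilon)$. Since $\epsilon\le1/8$, the vector $x'$ is flat. The coordinates of $x''$ are $x_a/\epsilon$ outside $J$ and $x_a(S-1)/(S-\epsilon)$ on $J$. They lie in $[0,1]$ and sum to $S$.

Take $p'$ and $\nu'_a$ for $x'$ from Definition 2.1, and let $p''$ be the law of a rounding of $x''$. Put
$$p=(1-\epsilon)p'+\epsilon p'',\qquad\nu_a=(1-\epsilon)\nu_a'+\epsilon p''.$$
The first two conditions in (2) are immediate. By joint convexity of $(\nu,p)\mapsto\nu^2/p$, the sum in the third is at most $\kappa+\epsilon\le2\kappa$. The construction preserves the property $\nu_a=p$. Finally, $\nu_a$ has total mass one, since every decision has $S$ arms.

**The environments.** Choose $h=\lfloor n/2\rfloor\ge n/3$ disjoint pairs $(a_j,a_j')$ in $J$. For $\theta\in\{\pm1\}^h$, define the comparator
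$$u^\theta=\tau\mathbf 1_J+\frac\tau2\sum_{j\le h}\theta_j(e_{a_j}-e_{a'_j})\in\mathrm{Conv}(\mathcal A).$$
The regret is at least $\mathbb E\sum_t\langle u^\theta-x^t,r^t\rangle$. Let $\Delta=1/(9\sqrt{\kappa T})$, so that $nB\Delta\le1$ by assumption. Environment $\theta$ responds to an announcement $x$ as follows.

*If $x$ is not compliant,* it rounds $x$ and uses the first applicable reward vector in this list, choosing $a$ by a fixed rule:

- $r=e_a$, if $x_a<\tau/4$ for some $a\in J$;
- $r=\mathbf 1-e_a$, if $x_a>7\tau/4$ for some $a\in J$;
- $r=\mathbf 1_J$.

This response does not depend on $\theta$. Since $u^\theta$ is supported on $J$ with entries in $[\tau/2,3\tau/2]$, each case gives $\langle u^\theta-x,r\rangle\ge\tau/4$.

*If $x$ is compliant,* consider the following law on $\mathcal A\times\{\pm1\}^h$:
$$P_\theta(v,\sigma)=2^{-h}\Big(p(v)+\Delta\sum_{j\le h}\theta_j\sigma_j\nu_{a_j}(v)\Big). \tag{6}$$
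It is nonnegative because $hB\Delta\le1/2$. By (2),
$$P_\theta(\sigma)=2^{-h}\Big(1+\Delta\sum_j\theta_j\sigma_j\Big),\qquad\sum_vP_\theta(v,\sigma)\,v=P_\theta(\sigma)\,x.$$
The environment draws $\sigma$ from its marginal law. It sets $r_{a_j}=(1+\sigma_j)/2$ and gives all other arms reward $1/2$. It uses the sampler $P_\theta(\cdot\mid\sigma)$, which has mean exactly $x$ by the last display.

If all $\nu_a$ equal $p$, this sampler is $p$ itself. It then depends only on $x$, and disclosing it reveals nothing.

**Information.** In a compliant round, the learner sees $v$ and the signs $\sigma_j$ for $j\in O(v)=\{j:a_j\in N_{\rm out}(v)\}$. Summing (6) over the other signs, this observation has probability
$$2^{-|O(v)|}\Big(p(v)+\Delta\sum_{j\in O(v)}\theta_j\sigma_j\nu_{a_j}(v)\Big)\ge2^{-|O(v)|}\,\frac{p(v)}2.$$
Suppose $\theta$ and $\theta'$ differ only in coordinate $j$. The KL divergence between their observation laws is at most the $\chi^2$ divergence, which is at most
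$$8\Delta^2\sum_{v:\,j\in O(v)}\frac{\nu_{a_j}(v)^2}{p(v)}\le16\kappa\Delta^2.$$
Other rounds contribute nothing. By the chain rule, the laws of the learner's entire history have KL divergence at most $16/81$. By Pinsker's inequality, their total variation distance is at most $1/3$.

**Regret.** Let $Y^t_j=x^t_{a_j}-\tau$ in compliant rounds and $Y^t_j=0$ otherwise. Given $\theta$, the past and $x^t$, the expectation of $\langle u^\theta-x^t,r^t\rangle$ is at least
$$\frac\Delta2\sum_{j\le h}\Big(\frac\tau2-\theta_jY^t_j\Big).$$
In compliant rounds this is an equality, since $\mathbb E\sigma_j=\Delta\theta_j$. In the other rounds it follows from $h\Delta\le1$.

Now draw $\theta$ uniformly. Since $|Y^t_j|\le3\tau/4$, the total variation bound gives $\mathbb E[\theta_jY^t_j]\le\tau/4$. The average regret is therefore at least
$$\frac{T\Delta h\tau}8\ge\frac{T\Delta S}{24}=\frac S{216}\sqrt{T/\kappa}.\qquad∎$$

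## Appendix B. Proof of Lemma 2.3

Write $w=4k$, where $k=\lceil\log_2(4K)\rceil\ge3$. The assumption $\kappa\le1$ gives $\tau\le\rho/128$. In particular $n\ge128S$, and clearly $\kappa\ge\tau$. Fix a flat $x$. All decisions below are subsets of $J$, and we write $N_a=N_{\rm in}(a)\cap J$.

**Step 1: Packing the sets of $\mu$ into decisions.** We construct a nonnegative measure $p_0$ on decisions, of total mass $1/4$, such that
$$\sum_vp_0(v)\,v\le\frac x2,\qquad\langle c,x\rangle^2\le\kappa\sum_vp_0(v)\langle c,v\rangle^2 \tag{7}$$
whenever $c$ is supported on some $N_a$.

With $\odot$ denoting the entrywise product, define for each $V$ the vector
$$y_V=\frac1{\tau w}\Big(x\odot\mathbf 1_V-\frac{x(V)}S\,x\Big).$$
Its coordinates sum to zero.

Form a random family $\mathcal B$ by including each $V$ independently with probability $\tau\mu(V)$. Call $\mathcal B$ *good* if its sets have total size at most $5S$ and each arm lies in at most $k$ of them.

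Condition on $V\in\mathcal B$. The other sets have expected total size at most $\tau n=S$, so their total size exceeds $4S$ with probability at most $1/4$. A fixed arm lies in $k$ or more of them with probability at most $\tau^k\le1/(4K)$. Hence
$$\mathbb P(\mathcal B\text{ is good}\mid V\in\mathcal B)\ge1/2. \tag{8}$$

If $\mathcal B$ is good, put $z=x+\sum_{V\in\mathcal B}\xi_Vy_V$, with independent uniform bits $\xi_V\in\{0,1\}$. Otherwise put $z=x$.

For a good family, $\sum_{V\in\mathcal B}x(V)\le10\tau S\le\tau wS$, so $z\ge0$. Also,
$$z_i\le x_i\Big(1+\frac k{\tau w}\Big)\le2\tau+\frac12\le1.$$
Thus $z\in\mathrm{Conv}(\mathcal A)$. Each arm of $J$ lies in $\tau$ sets of $\mathcal B$ on average, so $\mathbb Ez\le(1+1/w)x\le2x$.

Let $p_0$ be one quarter of the law of a rounding of $z$. The first part of (7) follows.

For the second part, apply Jensen's inequality to the rounding, keep only the variance due to the bits $\xi_V$, and use (8). This gives
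$$4\sum_vp_0(v)\langle c,v\rangle^2\ge\mathbb E\langle c,z\rangle^2\ge\frac\tau8\sum_V\mu(V)\langle c,y_V\rangle^2.$$
Put $\tilde c=c\odot x$. Then
$$\tau w\langle c,y_V\rangle=\tilde c(V)-\langle c,x\rangle\,x(V)/S.$$
By (4), the function $V\mapsto\tilde c(V)$ has $L^2(\mu)$ norm at least $\sqrt\rho\,|\langle c,x\rangle|$. Since $x(V)\le2\tau S$ and $\sum_V\mu(V)x(V)=S$, the function $V\mapsto x(V)/S$ has norm at most $\sqrt{2\tau}\le\sqrt\rho/2$. The triangle inequality yields
$$\sum_V\mu(V)\langle c,y_V\rangle^2\ge\frac{\rho\,\langle c,x\rangle^2}{4\tau^2w^2}.$$
This proves (7) with $\kappa=128w^2\tau/\rho$.

**Step 2: Matching the marginals of the in-neighbors.** Fix $a\in J$. Consider the subspace of $L^2(p_0)$ formed by the functions $v\mapsto\langle c,v\rangle$ with $c$ supported on $N_a$. By (7), sending such a function to $\langle c,x\rangle$ is a well-defined linear functional of norm at most $\sqrt\kappa$. Its Riesz representative $f_a$ satisfies
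$$\sum_vp_0(v)f_a(v)\,v_i=x_i\quad(i\in N_a),\qquad\sum_vp_0(v)f_a(v)^2\le\kappa.$$
By Cauchy–Schwarz, $\sum_vp_0(v)|f_a(v)|\le1/2$. The residual
$$\zeta=x-\sum_vp_0(v)f_a(v)\,v$$
is therefore supported on $J\setminus N_a$ and satisfies $\|\zeta\|_1\le3S/2$.

**Step 3: Correcting the residual on decisions that do not observe $a$.** Applying (4) to $c=\mathbf 1_{N_a}$ gives $\rho|N_a|^2\le S|N_a|$. Hence $|N_a|\le S/\rho\le n/128$, and $J\setminus N_a$ has at least $S+1$ arms.

For each $i\in J\setminus N_a$, choose a set $W\subseteq J\setminus N_a$ of size $S+1$ that contains $i$. Then
$$e_i=\frac1S\sum_{j\in W}\mathbf 1_{W\setminus\{j\}}-\mathbf 1_{W\setminus\{i\}}.$$
This writes $e_i$ as a signed combination of decisions that do not observe $a$. Its coefficients have absolute sum at most $2$, once the two terms for $W\setminus\{i\}$ are combined.

By linearity, $\zeta=\sum_v\omega_a(v)v$ for a signed measure $\omega_a$ on such decisions, with $\|\omega_a\|_1\le3S$. Define
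$$\nu_a=f_ap_0+\omega_a.$$
Then $\sum_v\nu_a(v)v=x$ and $\|\nu_a\|_1\le4S$. On the decisions that observe $a$, we have $\nu_a=f_ap_0$.

**Step 4: Completing the sampler.** Let $B=32n^2$ and $p_1=B^{-1}\sum_{a\in J}|\nu_a|$. The mass of $p_1$ is at most $4Sn/B=\tau/8$, which is at most $x_i/2$ for each $i\in J$. Hence $p_0+p_1$ has mass $s\le1/2$, and
$$\bar x:=\sum_v(p_0+p_1)(v)\,v\le x.$$
The vector $(x-\bar x)/(1-s)$ is nonnegative, sums to $S$, and has entries at most $4\tau\le1$. Let $p_2$ be the law of its rounding, and set
$$p=p_0+p_1+(1-s)p_2.$$
This is a probability distribution with mean $x$, and $|\nu_a|\le Bp$. Since $p\ge p_0$,
$$\sum_{v:\,a\in N_{\rm out}(v)}\frac{\nu_a(v)^2}{p(v)}\le\sum_vp_0(v)f_a(v)^2\le\kappa.$$
All conditions in (2) hold. ∎

## Appendix C. Proof of Lemma 3.1

Let $x^\circ$ be the average of $K$ decisions, one containing each arm. Then $\min_ax^\circ_a\ge1/K$. If $v_*$ is the best decision in hindsight, the point $u=(1-1/T)v_*+x^\circ/T$ lies in $P$. The regret is at most $S$ plus the expectation of
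$$\underbrace{\sum_t\langle x^t,g^t-r^t\rangle}_{\rm(A)}+\underbrace{\sum_t\langle u-x^t,g^t\rangle}_{\rm(B)}+\underbrace{\sum_t\langle u,r^t-g^t\rangle}_{\rm(C)}.$$

**Term (A).** If $b^t_a>0$, then $x^t_a=1/m^t_a$. Therefore $x^t_ab^t_a\le4M\ell$. Since $1\le m_a^1\le m_a^T\le KT$,
$$\sum_tx^t_ab^t_a=4M\ell\sum_t\frac{m^t_a-m^{t-1}_a}{m^t_a}\le4M\ell\,(1+\log(KT))\le4M\ell^2. \tag{9}$$
With (5), this gives $\mathbb E{\rm(A)}\le\eta QT+4KM\ell^2$.

**Term (B).** The standard mirror descent inequality (Lattimore and Szepesvári, 2020, Theorem 28.4) states that, for every $u\in P$,
$${\rm(B)}\le F(u)-F(x^1)+\sum_t\big[\langle x^{t+1}-x^t,g^t\rangle-D_F(x^{t+1},x^t)\big].$$
Points of $P$ have coordinates in $[1/(KT),1]$ that sum to $S$. Hence $F(u)-F(x^1)\le S\ell/\eta+K\Gamma\ell$.

Fix $t$ and $a$, and drop both indices. We have $x|g|\le2M+4M\ell\le\Gamma/2$, and so
$$\phi'(2x)-\phi'(x)\ge\frac{\Gamma}{2x}\ge|g|.$$
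The concave function $z\mapsto(z-x)g-D_\phi(z,x)$ is thus maximized in $(0,2x]$. On this interval, $\phi''\ge\frac1{2\eta x}+\frac\Gamma{4x^2}$. Using $g^2\le8\hat r^2+2b^2$, the maximum is at most
$$\frac{g^2}{\frac1{\eta x}+\frac\Gamma{2x^2}}\le8\eta x\hat r^2+\frac{4x^2b^2}\Gamma\le8\eta x\hat r^2+2xb.$$
Summing over $t$ and $a$ and applying (5) and (9), we obtain
$$\mathbb E{\rm(B)}\le S\ell/\eta+8\eta QT+20KM\ell^2.$$

**Term (C).** Let $\Lambda=\{\eta2^{-j}:0\le j\le\lceil\log_2(2MKT)\rceil\}$, so that $|\Lambda|\le4MKT$. Fix an arm $a$ and $\lambda\in\Lambda$.

In a round with $x^t_a\ge2M\lambda$, we have $|\lambda\hat r^t_a|\le1/2$. The inequality $e^{-y-y^2}\le1-y$ holds for $|y|\le1/2$, so
$$\mathbb E_t\exp\big(\lambda(r^t_a-\hat r^t_a)-\lambda^2(\hat r^t_a)^2\big)\le e^{\lambda r^t_a}(1-\lambda r^t_a)\le1.$$
Apply Markov's inequality to the product over these rounds, and take a union bound. With probability at least $1-1/T$, all $a$ and $\lambda\in\Lambda$ satisfy
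$$\sum_{t:\,x^t_a\ge2M\lambda}\big(r^t_a-\hat r^t_a-\lambda(\hat r^t_a)^2\big)\le\ell/\lambda. \tag{10}$$

On this event, choose for each $a$ the largest $\lambda\in\Lambda$ with $2M\lambda m^T_a\le1$. Then the sum in (10) covers all rounds, and $1/\lambda\le1/\eta+4Mm^T_a$. Moreover,
$$\lambda(\hat r_a^t)^2\le\min\{\eta(\hat r_a^t)^2,|\hat r_a^t|\},\qquad\sum_tb^t_a=4M\ell\,m^T_a.$$
It follows that $\sum_t(r^t_a-g^t_a)\le\ell/\eta$ for every $a$.

Outside this event, the same sum is at most $2T/\eta$, because $g^t_a\ge-1/(4\eta)$ and $\eta\le1$. Since $u\ge0$ and $\|u\|_1=S$, we conclude that $\mathbb E{\rm(C)}\le3S\ell/\eta$.

Adding the three terms, the regret is at most
$$S+\frac{4S\ell}\eta+9\eta QT+24KM\ell^2\le13\sqrt{SQT\ell}+29KM\ell^2.\qquad∎$$

## Appendix D. Proof of Proposition 4.3

Let $e(V,W)=|E\cap(V\times W)|$. Apart from the $|V\cap W|$ loops, this is a sum of independent variables in $[0,2]$ with total mean $\gamma(|V||W|-|V\cap W|)$. There are at most $K^{i+j}$ pairs of sets with sizes $i$ and $j$. Chernoff's inequality and a union bound therefore give some $L=O(\log K)$ such that, with probability at least $1-1/K$,
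$$\tfrac\gamma2|V||W|-L(|V|+|W|)\le e(V,W)\le2\gamma|V||W|+L(|V|+|W|) \tag{11}$$
for all $V,W\subseteq[K]$. Assume that (11) holds.

Fix $U$ and put $d=\lceil\gamma|U|/4\rceil$. Let $W$ be the set of arms in $U$ with fewer than $d$ in-neighbors in $U$. Then $e(U,W)\le\gamma|U||W|/4$, and (11) gives $|W|\le8L/\gamma$.

Define an averaging matrix as follows. For $a\in W$, row $a$ is $e_a$, which contributes exactly one to (1). Every other row is uniform on some $d$ in-neighbors in $U$.

Fix $V\subseteq U$ with $|V|\le S$. For $a\in U\setminus W$, let $n_a(V)\le d$ count the chosen in-neighbors of $a$ that lie in $V$. Apply (11) to $V$ and the $j$ arms with the largest counts. This shows that the $j$-th largest count is at most $A+L|V|/j$, where $A=2\gamma S+L$. That count is therefore at most $2A$, or else at most $\min\{d,2L|V|/j\}$. Hence
$$\sum_an_a(V)^2\le2A\sum_an_a(V)+\int_0^\infty\min\Big\{d,\frac{2L|V|}y\Big\}^2\,\mathrm dy=2A\sum_an_a(V)+4dL|V|.$$

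Every fractional partition of $U$ satisfies $\sum_V\mu(V)n_a(V)=d$ and $\sum_V\mu(V)|V|=|U|$. The objective in (1) is consequently at most
$$|W|+\frac{(2A+4L)|U|}d\le16S+\frac{32L}\gamma.$$

Finally, Turán's theorem and (11) give $\alpha\ge K^2/e([K],[K])\ge K/(2\gamma K+2L)$. Thus $\min\{K,L/\gamma\}\le4L\alpha$. Together with $\beta_S\le K$, this proves $\beta_S\le16S+128L\alpha$. ∎
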